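# Closed-Form Estimators at the Minimax Rate for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a $k$-sparse linear model can be estimated by an explicit formula when the covariance $\Sigma$ of the covariates is unknown. The Elem-OLS estimator of Yang, Lozano and Ravikumar inverts a thresholded sample covariance. Its guarantee requires $\Sigma$ to be diagonally dominant, and it exceeds the LASSO rate by a term proportional to $\|\theta^*\|_1$. We remove both limitations by replacing the inverse with a truncated pseudo-inverse and applying it a fixed number of times. If $\Sigma$ satisfies a restricted eigenvalue condition and is bounded on $\ell_q$ for some $q<2$, the resulting estimator attains the minimax rate $\sigma\sqrt{k\log(ep/k)/n}$. This holds for $k$ almost as large as $(n/\log p)^{1-q/2}$ and for any polynomial signal-to-noise ratio. The covariance may be singular, and its thresholded estimate may be inconsistent in operator norm. For a single application of the pseudo-inverse we replace $\|\theta^*\|_1$ by a smaller quantity, and we prove that the resulting $\ell_\infty$ rate is optimal among all estimators that shrink a linear function of the response.

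## 1. Introduction

Our subject is linear regression with $p$ covariates and a sample size of order $n$, where $p$ may far exceed $n$ and the parameter $\theta^*$ is sparse or group-sparse. With $k$ nonzero coefficients and noise level $\sigma$, the minimax $\ell_2$ error is of order $\sigma\sqrt{k\log(ep/k)/n}$ (Raskutti et al., 2011).

Regularized convex programs such as the LASSO attain this rate under restricted eigenvalue conditions (Bickel et al., 2009; Bellec et al., 2018). So does iterative hard thresholding (Blumensath & Davies, 2009; Jain et al., 2014; Ndaoud, 2020), which also serves as the warm start in recent optimal $\ell_\infty$ procedures for independent covariates (Chen et al., 2026). For correlated covariates, the guarantees for these algorithms and for first-order LASSO solvers (Agarwal et al., 2012) reduce the error by a constant factor per iteration. They therefore call for order $\log n$ iterations. An approximate inverse of $\Sigma$ can replace many iterations, but the standard constructions solve $p$ convex programs (Cai et al., 2011; Javanmard & Montanari, 2014).

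Yang et al. (2014a) asked whether optimization can be avoided altogether. Following them, we call an estimator *closed-form* if it is composed of matrix products, matrix inversions or pseudo-inversions, and thresholdings, whose number does not grow with $n$, $p$ or $k$. Their Elem-OLS estimator has $\ell_2$ error of order $(\sigma+\|\theta^*\|_1)\sqrt{k\log p/n}$ when $\Sigma$ is strictly diagonally dominant. They left open how far this assumption can be weakened.

Later closed-form estimators (Yang et al., 2014b; 2015) assume that $\Sigma^{-1}$ has bounded row sums and that the rows of $\Sigma$ lie in an $\ell_q$ ball with $q<1$. This is the range in which thresholding estimates $\Sigma$ consistently in operator norm (Bickel & Levina, 2008). For isotropic covariates, Plan et al. (2017) obtain a bound with $\|\theta^*\|_2$ in place of $\|\theta^*\|_1$. The non-iterative method of Wang et al. (2016) allows more general covariances, but its analysis needs a bounded response variance and a gap between strong and weak coefficients. This leaves the following question:

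> Can a closed-form estimator attain the minimax rate, with no factor involving the signal and no minimum signal strength, even when the thresholded covariance is not a consistent estimate of $\Sigma$?

We show that it can. The thresholded covariance may have spurious eigenvalues near zero, but the corresponding eigenvectors are nearly orthogonal to every sparse vector, so they can be discarded. This gives three results.

1. **The minimax rate in closed form** (Theorem 4 and Corollary 2). A fixed number of steps suffices under a restricted eigenvalue condition and boundedness of $\Sigma$ on $\ell_q$, for any $q<2$.
2. **A sharper one-step bound** (Corollary 1). If $\Sigma$ and $\Sigma^{-1}$ have bounded row sums, one step achieves the bound of Yang et al. (2014a) with $\|\theta^*\|_1$ replaced by $\min\{\|\theta^*\|_1,\sqrt d\,\|\theta^*\|_2\}$. Here $d$ is an effective number of correlated neighbors.
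3. **A matching lower bound** (Theorem 2). No one-step estimator improves on this $\ell_\infty$ rate, even under diagonal dominance and with unlimited computation.

## 2. Setup

We observe $2n$ independent samples from the model
$$y_i=x_i^\top\theta^*+w_i,\qquad x_i\sim N(0,\Sigma),\quad w_i\sim N(0,\sigma^2),\tag{1}$$
with $w_i$ independent of $x_i$. The first $n$ samples are collected as $y=X\theta^*+w$, and $\widehat\Sigma=X^\top X/n$. The other $n$ are used only through $\widetilde\Sigma=n^{-1}\sum_{i>n}x_ix_i^\top$.

### 2.1. Structural Notation

Partition the coordinates into $L$ groups of size at most $m$. Write $v_g$ for the part of $v$ in group $g$, and let $\|v\|_q$ be the $\ell_q$ norm of $(\|v_g\|_2)_{g\le L}$. A vector is *$k$-sparse* if at most $k$ of its groups are nonzero. Ordinary sparsity and the ordinary $\ell_q$ norms are the case $m=1$. Throughout, $\theta^*$ is $k$-sparse, with $1\le k\le L$.

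The map $\mathcal H_k$ keeps $k$ groups of largest Euclidean norm and sets the others to zero. For a matrix $M$, we write $M_{gh}$ for its blocks, $\|M\|$ for its spectral norm, and $\|M\|_{a\to b}$ for its operator norm between two given norms. The dual of a norm $\mathcal R$ is $\mathcal R^*$.

Our conditions involve two numbers $0<\kappa\le\Lambda$. Constants $C,C_1,C_2$ depend only on these. Set
$$\tau=\sqrt{\frac{m+\log p}{n}},\qquad \psi=\sqrt{\frac{k\,(m+\log(eL/k))}{n}},\qquad \nu=9\Lambda\tau,$$
and assume $\tau\le1/3$. The *effective degree* of $\Sigma$ is
$$d=1+\max_g\sum_{h\ne g}\min\{1,\|\Sigma_{gh}\|^2/\nu^2\}.$$
Since $\min\{1,x^2\}\le x$ for $x\ge0$,
$$\max_g\sum_h\|\Sigma_{gh}\|\le\Lambda\quad\Longrightarrow\quad\|\Sigma\|\le\|\Sigma\|_{1\to1}\le\Lambda\ \text{ and }\ d\le1+\Lambda/\nu\le1/\tau.\tag{2}$$

### 2.2. The Elem-OLS Estimator

Define the thresholding operator $T_\nu$ by
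$$[T_\nu(M)]_{gg}=M_{gg}+\nu I,\qquad [T_\nu(M)]_{gh}=\big(1-\nu/\|M_{gh}\|\big)_+M_{gh}\quad(g\ne h).$$
For $m=1$ this is the operator of Yang et al. (2014a), and Elem-OLS soft-thresholds the vector $T_\nu(\widehat\Sigma)^{-1}X^\top y/n$. For $p\ge n$ and diagonally dominant $\Sigma$, their Theorem 2 and Corollary 2 give $\ell_\infty$, $\ell_2$ and $\ell_1$ errors of order $\lambda$, $\sqrt k\lambda$ and $k\lambda$, where
$$\lambda\asymp\tau\,(\sigma+\|\theta^*\|_1).\tag{3}$$

### 2.3. Outline

Section 3 treats one-step estimators. Section 4 adds correction steps and contains the main theorem. Section 5 gives examples and states the limits of the results. Proofs are in the Appendix.

## 3. The Elem-Pinv Estimator

For a symmetric matrix with spectral decomposition $A=\sum_i\mu_iu_iu_i^\top$, let
$$A^+=\sum_{i:\,|\mu_i|>\kappa/10}\mu_i^{-1}u_iu_i^\top.$$
This is the classical truncated pseudo-inverse (Hansen, 1987). Put $B=T_\nu(\widetilde\Sigma)^+$ and $\bar\theta=BX^\top y/n$. Inserting this pilot into the template of Yang et al. (2014a) gives the *Elem-Pinv* estimator
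$$\widehat\theta\in\arg\min_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad\mathcal R^*(\theta-\bar\theta)\le\lambda.\tag{4}$$
For $\mathcal R=\|\cdot\|_1$ the solution is $\widehat\theta_g=(1-\lambda/\|\bar\theta_g\|_2)_+\bar\theta_g$. The cost is $O(np^2+p^3)$, as for Elem-OLS.

### 3.1. Error Bounds

The bias of the pilot is governed by $B\Sigma-I$. Our first result controls this matrix deterministically, for an arbitrary norm.

**Theorem 1.** *Let $\mathcal R$ be a norm with $\mathcal R(\Sigma v)\ge\kappa\mathcal R(v)$ for all $v$. Let $A$ be any symmetric matrix, and put $\epsilon=\|A-\Sigma\|_{\mathcal R\to\mathcal R^*}$ and $\rho=\|A-\Sigma\|_{\mathcal R\to2}$. Then for every $v$,*
$$\mathcal R^*\big((A^+\Sigma-I)v\big)\le\min\Big\{\Big(\frac\epsilon\kappa+\frac{13\rho^2}{\kappa^2}\Big)\mathcal R(v),\ \ \frac{12\rho}{\kappa^2}\|\Sigma v\|_2\Big\}.$$

Nothing is assumed about $\|A-\Sigma\|$, and $A$ may be singular or indefinite. For the ordinary $\ell_1$ norm, $\epsilon$ is the largest entry of $A-\Sigma$ in absolute value and $\rho$ is its largest column length. Under bounded row sums, thresholding gives $\epsilon\lesssim\tau$ but only $\rho\lesssim\sqrt\tau$. The first bound is still of order $\tau$, because $\rho$ enters it squared.

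### 3.2. Sparse and Group-sparse Linear Models

We apply Theorem 1 under the following condition.

**(C-Inv)** $\max_g\sum_h\|\Sigma_{gh}\|\le\Lambda$, and $\|\Sigma v\|_1\ge\kappa\|v\|_1$ for all $v$.

Write $V^*=\min\{\|\theta^*\|_1,\ \sqrt d\,\|\theta^*\|_2\}$.

**Corollary 1.** *Assume (C-Inv). There is a constant $C$ such that, with probability at least $1-12/p$,*
$$\|\bar\theta-\theta^*\|_\infty\le\lambda_0:=C\tau\,(\sigma+V^*).$$
*On this event, for every $\lambda\ge\lambda_0$, the solution of (4) with $\mathcal R=\|\cdot\|_1$ vanishes on every group where $\theta^*$ does, and*
$$\|\widehat\theta-\theta^*\|_\infty\le2\lambda,\qquad\|\widehat\theta-\theta^*\|_2\le2\sqrt k\,\lambda,\qquad\|\widehat\theta-\theta^*\|_1\le2k\lambda.$$

For $m=1$, diagonal dominance with margin $\delta_{\min}$ implies (C-Inv) with $\kappa=\delta_{\min}$ and $\Lambda=2\max_j\Sigma_{jj}$ (Varah, 1975). Up to constants, Corollary 1 therefore improves (3) in both hypothesis and conclusion. The signal term shrinks by a factor as large as $\sqrt{k/d}$. By (2) it is always $O(\sqrt\tau\,\|\theta^*\|_2)$, whatever the sparsity.

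### 3.3. A Matching Lower Bound

Let $m=1$, and let $(\mathbf X,\mathbf y)$ collect all $2n$ samples. Call an estimator *one-step* if
$$\widehat\theta_j=c_j\,[M(\mathbf X)\,\mathbf y]_j,\qquad j=1,\dots,p,$$
where $M$ is any measurable matrix-valued function of the design, and the $c_j\ge0$ are any measurable functions of the data. This class contains Elem-Ridge, Elem-OLS, Elem-Pinv and thresholded marginal regression, with any data-driven final threshold. It also allows $M$ to be computed by convex programming or exhaustive search.

**Theorem 2.** *There is an absolute constant $p_0$ with the following property. Let $p\ge\max\{p_0,n^3\}$ and $R>0$, and let $k\ge2$ and $2\le d_0\le1/\tau$ be integers. For every one-step estimator there exist*

- *a covariance $\Sigma$ with $d\le d_0$, absolute row sums at most $2$, and diagonal dominance margin at least $1/2$, and*
- *a $k$-sparse $\theta^*$ with $\|\theta^*\|_2\le R$,*

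*such that, with probability at least $1/3$,*
$$\|\widehat\theta-\theta^*\|_\infty\ge\max\Big\{\frac{\tau\|\theta^*\|_1}{11},\ \frac{\tau R\sqrt{\min\{k,d_0\}}}{20}\Big\}.$$

If $R\ge\sigma\tau$, every estimator also incurs error of order $\sigma\tau$. This follows from Fano's inequality applied to $\Sigma=I$ and the $p$ parameters $c\sigma\tau e_j$, with $c$ small. In this regime, Corollary 1 and Theorem 2 show that the minimax $\ell_\infty$ error of one-step estimators has order exactly
$$\tau\big(\sigma+R\sqrt{\min\{k,d_0\}}\big).$$
Removing the dependence on the signal thus requires leaving the one-step class.

## 4. The Corrected Elem-Pinv Estimator

We keep the same matrix $B$ and apply it to the residual. Set $\widehat\theta^{(0)}=0$ and
$$\widehat\theta^{(t)}=\mathcal H_k\Big(\widehat\theta^{(t-1)}+\tfrac1nBX^\top\big(y-X\widehat\theta^{(t-1)}\big)\Big).\tag{5}$$
Here $k$ can be any upper bound on the sparsity. The update is a preconditioned hard thresholding step, whose use with a known $\Sigma^{-1}$ is noted by Ndaoud (2020). We show that with the explicit matrix $B$ each step gains a power of $n$, so that $t$ can be fixed in advance.

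The analysis uses two conditions.

**(C-RE)** For an integer $s\ge1$, every $s$-sparse $v$ satisfies $v^\top\Sigma v\ge\kappa\|v\|_2^2$.

**(C-$\ell_q$)** For some $q\in[1,2)$, every $v$ satisfies $\|\Sigma v\|_q\le\Lambda\|v\|_q$.

Condition (C-RE) is the usual sparse form of the restricted eigenvalue condition, and it allows $\Sigma$ to be singular. Applied to an eigenvector, (C-$\ell_q$) gives $\|\Sigma\|\le\Lambda$, which is all it would say at the excluded endpoint $q=2$. Condition (C-Inv) implies both conditions, with $q=1$ and any $s$. Define
$$\alpha=\frac{\kappa}{5\Lambda}\Big(\frac1q-\frac12\Big).$$

### 4.1. Error Bounds

The key fact is again deterministic.

**Theorem 3.** *Assume (C-RE) and (C-$\ell_q$). Let $A$ be any symmetric matrix with $\sqrt s\,\|A-\Sigma\|_{1\to2}\le\Lambda$. Then for every $k\le s$ and every $k$-sparse $u$,*
$$\|(A^+\Sigma-I)u\|_2\le\frac{41\Lambda}{\kappa}\Big(\frac ks\Big)^\alpha\|u\|_2.$$

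Thus $A^+$ inverts $\Sigma$ on sparse vectors to polynomial accuracy, although neither $A$ nor $\Sigma$ need be invertible. The proof uses a truncated power iteration, a device familiar from local graph clustering (Spielman & Teng, 2013). That iteration appears only in the analysis.

Our main result follows.

**Theorem 4.** *Assume (C-RE), (C-$\ell_q$) and $324\,s\,d\,\tau^2\le1$. There are constants $C$ and $C_1\ge1$ such that, if $\gamma:=C_1(k/s)^\alpha\le1/2$, then with probability at least $1-12/p$, for all $t\ge1$,*
$$\|\widehat\theta^{(t)}-\theta^*\|_2\le C\sigma\psi+\gamma^t\|\theta^*\|_2.$$

### 4.2. Sparse Linear Models

**Corollary 2.** *Let $m=1$ and fix $\delta,b>0$. Assume (C-$\ell_q$), $\|\theta^*\|_2\le\sigma n^b$, and (C-RE) for some $s$ with*
$$kn^\delta\le s\le\frac1{360}\Big(\frac n{\log(ep)}\Big)^{1-q/2}.$$
*Let $t=\lceil(2b+1)/(\alpha\delta)\rceil$. If $n\ge n_0(q,\kappa,\Lambda,\delta)$, then with probability at least $1-12/p$,*
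$$\|\widehat\theta^{(t)}-\theta^*\|_2\le C\sigma\sqrt{\frac{k\log(ep/k)}n},\qquad\|\widehat\theta^{(t)}-\theta^*\|_1\le C\sigma k\sqrt{\frac{\log(ep/k)}n}.$$

The number $t$ does not depend on $n$, $p$ or $k$, and the bounds contain no norm of $\theta^*$. For $q=1$ the sparsity may be almost $\sqrt{n/\log p}$. At that sparsity, the $\ell_2$ bound from (3) is already no better than the error of the zero estimator when the nonzero coefficients have equal magnitude. If $d$ is polylogarithmic in $n$, Theorem 4 allows sparsity almost $n/\log p$.

Under (C-Inv) the correction is faster and also gives the optimal $\ell_\infty$ rate. The next result holds for every $m$.

**Corollary 3.** *Assume (C-Inv). There are constants $C,C_2$ such that, if $C_2k\tau\le1/2$, then with probability at least $1-12/p$, for all $t\ge1$,*
$$\|\widehat\theta^{(t)}-\theta^*\|_\infty\le C\tau\big(\sigma+(C_2k\tau)^{t-1}V^*\big).$$

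For example, let $m=1$ and $\|\theta^*\|_2\lesssim\sigma$. Two steps then give $\ell_\infty$ error $O(\sigma\sqrt{\log p/n})$ for $k\lesssim(n/\log p)^{1/3}$, and three steps do so for $k\lesssim(n/\log p)^{2/5}$. In the setting of Theorem 2, every one-step estimator loses a factor of order $\sqrt k$ over the same class.

### 4.3. Group-sparse Linear Models

**Corollary 4.** *Fix $\delta,b>0$. Assume $\max_g\sum_h\|\Sigma_{gh}\|\le\Lambda$, $\|\theta^*\|_2\le\sigma n^b$, and (C-RE) for some $s$ with $kn^\delta\le s\le1/(324\tau)$. Take $t$ and $n\ge n_0$ as in Corollary 2, with $q=1$. Then with probability at least $1-12/p$,*
$$\|\widehat\theta^{(t)}-\theta^*\|_2\le C\sigma\sqrt{\frac{k\,(m+\log(eL/k))}n}.$$

This is the minimax rate for groups of size $m$ (Lounici et al., 2011). For comparison, Corollary 3 of Yang et al. (2014a) gives order $\sqrt{km\log p/n}\,(\sigma+\sqrt m\sum_j|\theta^*_j|)$. Their assumption is entrywise and ours is blockwise, so the two assumptions are not nested when $m$ grows.

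## 5. Examples and Limitations

In the following examples $m=1$.

**Example 1 (a singular covariance).** Let $\Sigma$ be the Laplacian of a $D$-regular expander with spectral gap $\mu$. Its absolute row sums equal $2D$, and $v^\top\Sigma v\ge\mu\|v\|_2^2/2$ whenever $v$ has at most $p/2$ nonzero entries. Corollary 2 applies with $q=1$, although $\Sigma^{-1}$ does not exist.

**Example 2 (graphical models).** Suppose $\|\Sigma\|\le K$ and $\|\Sigma^{-1}\|_{1\to1}\le K$, as in any well-conditioned Gaussian graphical model of bounded degree. Then (C-RE) holds with $\kappa=1/K$. Condition (C-$\ell_q$) follows by an interpolation argument of the kind introduced by Šneĭberg (1974).

The matrix $H=I-\Sigma^{-1}/K$ has $\|H\|\le1-K^{-2}$ and $\|H\|_{1\to1}\le2$. With $\eta=1/(4K^2)$ and $q=2/(1+\eta)$, the Riesz–Thorin theorem gives
$$\|H\|_{q\to q}\le2^\eta(1-K^{-2})^{1-\eta}\le e^{-1/(2K^2)}.$$
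Summing $\Sigma=K^{-1}\sum_{j\ge0}H^j$ yields $\|\Sigma\|_{q\to q}\le3K$. So Corollary 2 applies with no separate sparsity assumption on $\Sigma$.

**Example 3 (why the spectrum is truncated).** Let $\nu=1/N$ for a large integer $N$, let $J$ be the $N\times N$ all-ones matrix, and let
$$\Sigma=I+\begin{pmatrix}1&3\\3&4\end{pmatrix}\otimes\frac JN,\qquad\text{so that}\qquad\Sigma^{-1}=I+\begin{pmatrix}4&-3\\-3&1\end{pmatrix}\otimes\frac JN.$$
Pad with an identity block to reach dimension $p$. Both matrices have absolute row sums at most $8$, so (C-Inv) holds. Yet $A=T_\nu(\Sigma)$ has the eigenvector $v=(2\cdot\mathbf 1_N,-\mathbf 1_N,0)$ with eigenvalue $2\nu$. Even without sampling noise, the inverse used by Elem-OLS has norm at least $1/(2\nu)$.

The example also shows that the sparsity scale in Theorem 3 is the right one. Here $\rho^2=\|A-\Sigma\|_{1\to2}^2=2\nu$, and $A^+\Sigma$ annihilates the vector $\Sigma^{-1}v$, which is $4/\rho^2$-sparse.

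**Limitations.** The endpoint $q=2$ is not covered, and for large $d$ iterative methods handle a wider range of $k$. The tuning uses bounds on $\kappa$, $\Lambda$ and $k$. Since $\alpha$ is small, $t$ and $n_0$ in Corollary 2 can be large. Our results concern rates, and we report no experiments.

# Appendix

## A. Proofs of Theorem 1 and Theorem 3

Write $E=A-\Sigma$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalues in $[-\kappa/10,\kappa/10]$. Then $P$ commutes with $A$, $\|A^+\|\le10/\kappa$, and $A^+A=I-P$. Hence
$$A^+\Sigma-I=-P-A^+E.\tag{6}$$

**Proof of Theorem 1.** By hypothesis $\Omega=\Sigma^{-1}$ exists and $\|\Omega\|_{\mathcal R\to\mathcal R}\le1/\kappa$. Let $\phi=\|P\|_{\mathcal R\to2}$, which is finite. For $\mathcal R(u)\le1$ we have $Pu=AP\Omega u-PE\Omega u$, so
$$\|Pu\|_2\le\frac\kappa{10}\|P\Omega u\|_2+\|E\Omega u\|_2\le\frac\phi{10}+\frac\rho\kappa.$$
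Taking the supremum over $u$ gives $\phi\le10\rho/(9\kappa)$. By (6), $A^+-\Omega=-(P+A^+E)\Omega$, and therefore
$$\|A^+-\Omega\|_{\mathcal R\to2}\le\frac1\kappa\Big(\phi+\frac{10\rho}\kappa\Big)\le\frac{100\rho}{9\kappa^2}.\tag{7}$$

Let $\mathcal R(u)\le1$. The identity $u^\top(A^+\Sigma-I)v=\langle(A^+-\Omega)u,\Sigma v\rangle$ and (7) give the second bound. For the first, (6) gives
$$-u^\top(A^+\Sigma-I)v=\langle Pu,Pv\rangle+\langle(A^+-\Omega)u,Ev\rangle+\langle\Omega u,Ev\rangle.$$
In absolute value, the three terms are at most $\mathcal R(v)$ times $\phi^2$, $100\rho^2/(9\kappa^2)$ and $\epsilon/\kappa$, respectively. Finally, $100/81+100/9<13$. ∎

**Proof of Theorem 3.** Let $\|u\|_2=1$, $\omega=\kappa/\Lambda\le1$, $a=1/q-1/2$ and $H=I-\Sigma/\Lambda$.

*Step 1: a sparse sequence that decays.* Since $0\preceq H\preceq I$, condition (C-RE) gives
$$\|Hv\|_2^2\le v^\top Hv\le e^{-\omega}\|v\|_2^2\quad\text{for all $s$-sparse }v.$$
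Also $\|H\|_{q\to q}\le2$. Define $u_0=u$ and $u_{j+1}=\mathcal H_s(Hu_j)$, where $\mathcal H_s$ is the identity if $s\ge L$. Each $u_j$ is $s$-sparse, $\mathcal H_s$ increases neither norm, and $\|u\|_q\le k^a$. Hence
$$\|u_j\|_2\le e^{-\omega j/2},\qquad\|u_j\|_q\le2^jk^a.\tag{8}$$

*Step 2: the sequence is nearly an orbit of $I-A/\Lambda$.* Put
$$z_j=(I-A/\Lambda)u_j-u_{j+1}=(Hu_j-u_{j+1})-Eu_j/\Lambda.$$
For any $v$, each group discarded by $\mathcal H_s$ has norm at most $s^{-1/q}\|v\|_q$. Therefore
$$\|v-\mathcal H_s(v)\|_2^2\le(s^{-1/q}\|v\|_q)^{2-q}\|v\|_q^q=s^{-2a}\|v\|_q^2.$$
It follows that $\|Hu_j-u_{j+1}\|_2\le\min\{\|u_j\|_2,\,2s^{-a}\|u_j\|_q\}$. By the hypothesis on $A$ and Hölder's inequality,
$$\|Eu_j\|_2/\Lambda\le s^{-1/2}\|u_j\|_1\le\min\{\|u_j\|_2,\,s^{-a}\|u_j\|_q\}.$$
We combine these bounds with (8) and the inequality $\min\{x,y\}\le x^{1-\omega/5}y^{\omega/5}$ to get
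$$\|z_j\|_2\le3\min\{e^{-\omega j/2},\,2^j(k/s)^a\}\le3(k/s)^\alpha e^{-\omega j/4}.\tag{9}$$
The last step uses $\alpha=a\omega/5$ and $\frac{\log2}5-\frac12(1-\frac\omega5)\le-\frac14$.

*Step 3: such an orbit decays only slowly on the range of $P$.* On that range, the eigenvalues of $I-A/\Lambda$ are at least $1-\omega/10\ge e^{-\omega/8}$. Since $(I-A/\Lambda)Pu_j=Pu_{j+1}+Pz_j$,
$$\|Pu_j\|_2\le e^{\omega/8}\big(\|Pu_{j+1}\|_2+\|z_j\|_2\big).$$
Iterate this inequality. By (8), the remainder $e^{\omega j/8}\|Pu_j\|_2$ tends to zero. By (9) and $\sum_{j\ge0}e^{-\omega j/8}\le1+8/\omega\le9/\omega$,
$$\|Pu\|_2\le3e^{1/8}\cdot\frac9\omega\,(k/s)^\alpha\le\frac{31}\omega(k/s)^\alpha.$$

Finally, $\|A^+Eu\|_2\le(10/\kappa)\Lambda\sqrt{k/s}\le(10/\omega)(k/s)^\alpha$. The claim follows from (6). ∎

## B. Useful Lemmas

**Lemma 1.** *Let $z_1,\dots,z_n$ be i.i.d. $N(0,\Gamma)$, and let $\widehat\Gamma=n^{-1}\sum_iz_iz_i^\top$. Let $U,W$ be fixed matrices with at most $D$ columns in total. If $\eta=(\sqrt D+\sqrt{2x})/\sqrt n\le1$, then with probability at least $1-2e^{-x}$,*
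$$\|U^\top(\widehat\Gamma-\Gamma)W\|\le3\eta\,\|\Gamma^{1/2}U\|\,\|\Gamma^{1/2}W\|.$$

*Proof.* Write $z_i=\Gamma^{1/2}g_i$ with $g_i$ standard normal. Project the $g_i$ onto the column span of $\Gamma^{1/2}[U,W]$. This yields a standard Gaussian matrix $G$ with $n$ rows and at most $D$ columns. With probability at least $1-2e^{-x}$, all its singular values lie within $\sqrt D+\sqrt{2x}$ of $\sqrt n$ (Davidson & Szarek, 2001, Theorem II.13). Then $\|G^\top G/n-I\|\le2\eta+\eta^2\le3\eta$. ∎

From now on, let
$$A=T_\nu(\widetilde\Sigma),\quad E=A-\Sigma,\quad B=A^+,\quad F=B(\widehat\Sigma-\Sigma),\quad\xi=BX^\top w/n.$$

**Lemma 2.** *If $\|\Sigma\|\le\Lambda$, the following hold together with probability at least $1-12/p$.*

*(a) $\|E\|_{1\to\infty}\le2\nu$ and $\|E\|_{1\to2}\le2\nu\sqrt d$.*

*(b) $\|F\|_{1\to\infty}\le C\tau$, $\|F\theta^*\|_\infty\le C\tau\|\theta^*\|_2$ and $\|\xi\|_\infty\le C\sigma\tau$.*

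*(c) If $\psi\le1/4$, then $\|F_{SS'}\|\le C\psi$ and $\|\xi_S\|_2\le C\sigma\psi$ for all sets $S,S'$ of at most $2k$ groups.*

*Proof.* Let $I_g$ denote the columns of the identity matrix in group $g$. In (a) and (b) we use Lemma 1 with $D=2m$ and $x=3\log p$, so that $\eta\le\sqrt8\,\tau\le3\tau\le1$.

(a) Take $U=I_g$ and $W=I_h$. A union bound gives $\max_{g,h}\|\widetilde\Sigma_{gh}-\Sigma_{gh}\|\le\nu$, except with probability $2/p$. Since $T_\nu$ moves each block by at most $\nu$, we get $\|E_{gh}\|\le2\nu$. For $g\ne h$ we also have $\|A_{gh}\|=(\|\widetilde\Sigma_{gh}\|-\nu)_+\le\|\Sigma_{gh}\|$, so $\|E_{gh}\|\le2\|\Sigma_{gh}\|$.

The unit ball of $\|\cdot\|_1$ is the convex hull of the unit vectors supported on a single group. Therefore $\|E\|_{1\to\infty}=\max_{g,h}\|E_{gh}\|$ and $\|E\|_{1\to2}^2\le\max_g\sum_h\|E_{hg}\|^2\le4\nu^2d$.

(b) Condition on $B$, which is symmetric, is independent of $(X,w)$, and has $\|B\|\le10/\kappa$. Take $U=BI_g$, with $W=I_h$ for the first bound and $W=\theta^*$ for the second. For the third, apply Lemma 1 to $z_i=(x_i,w_i)$, with $U$ extended by a zero row and $W$ the last coordinate vector. Each of the three union bounds fails with probability at most $2/p$.

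(c) At the cost of a constant factor, it suffices to treat sets of exactly $k$ groups. There are at most $(eL/k)^{2k}$ pairs of such sets. Argue as in (b), with $D=2km$ and $x=2k\log(eL/k)+\log p$. Since $\log p\le m+\log L\le n\psi^2$, we have $\eta\le(\sqrt2+\sqrt6)\psi\le4\psi\le1$. Each of the two union bounds fails with probability at most $2/p$. ∎

The next lemma is standard.

**Lemma 3.** *For any $z$, let $S$ consist of the groups kept by $\mathcal H_k(z)$ together with those on which $\theta^*$ is nonzero. Then*
$$\|\mathcal H_k(z)-\theta^*\|_2\le2\|(z-\theta^*)_S\|_2,\qquad\|\mathcal H_k(z)-\theta^*\|_\infty\le2\|z-\theta^*\|_\infty.$$

*Proof.* The vector $\mathcal H_k(z)$ is a best $k$-sparse approximation of $z_S$. Thus $\|\mathcal H_k(z)-z_S\|_2\le\|\theta^*-z_S\|_2$, and the triangle inequality gives the first bound.

For the second, let $e=\|z-\theta^*\|_\infty$. Kept groups have error at most $e$. If a group $g$ with $\theta^*_g\ne0$ is discarded, then some group $h$ with $\theta^*_h=0$ is kept. So $\|z_g\|_2\le\|z_h\|_2\le e$, and $\|\theta^*_g\|_2\le2e$. ∎

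## C. Proof of Corollary 1

Work on the event of Lemma 2, which applies by (2). In Theorem 1 with $\mathcal R=\|\cdot\|_1$, we have $\epsilon\le18\Lambda\tau$ and $\rho\le18\Lambda\tau\sqrt d$. Since $d\le1/\tau$, also $\rho^2\le324\Lambda^2\tau$. Hence
$$\|(B\Sigma-I)v\|_\infty\le C\tau\min\{\|v\|_1,\sqrt d\,\|v\|_2\}\quad\text{for all }v.\tag{10}$$
Now $\bar\theta-\theta^*=(B\Sigma-I)\theta^*+F\theta^*+\xi$ and $\|\theta^*\|_2\le V^*$. The first claim follows from (10) and Lemma 2(b).

Let $\lambda\ge\lambda_0$. If $\theta^*_g=0$, then $\|\bar\theta_g\|_2\le\lambda$, so $\widehat\theta_g=0$. On each of the at most $k$ other groups, the error is at most $\lambda+\lambda_0\le2\lambda$. ∎

## D. Proof of Theorem 2

We correlate the first covariate weakly with a hidden random set of covariates. Priors of this kind appear in the lower bounds of Cai & Guo (2017) and Javanmard & Montanari (2018). We show that no design-dependent linear statistic reliably has the sign of $\theta_1^*$.

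*Step 1: construction.* Let $\ell=\min\{k,d_0\}-1$, $\beta=\tau/10$ and $a=R/\sqrt{2\ell}$. Then $\ell\beta\le1/10$ and $\ell\le\sqrt n$. Choose disjoint sets $J_1,\dots,J_\ell\subset\{2,\dots,p\}$, each of size $N=\lfloor(p-1)/\ell\rfloor$. Form $S$ by drawing one index uniformly and independently from each $J_i$.

Let $Z_1,\dots,Z_p$ be independent $N(0,I_{2n})$ vectors. The columns of the design are $\mathbf X_j=Z_j+\beta Z_1$ for $j\in S$, and $\mathbf X_j=Z_j$ otherwise. The rows then have covariance
$$\Sigma=I+\beta(e_1\mathbf 1_S^\top+\mathbf 1_Se_1^\top)+\beta^2\mathbf 1_S\mathbf 1_S^\top.$$
Each row of $\Sigma$ has at most $\ell$ nonzero off-diagonal entries, whose sum is at most $1/10$. The diagonal lies in $[1,1+\beta^2]$. So $\Sigma$ has the required properties.

Take $\theta^*=a(\mathbf 1_S-\ell\beta e_1)$. It is $k$-sparse, and $\|\theta^*\|_2\le R$. Using $\ell\ge\min\{k,d_0\}/2$ and $\beta\le1/30$,
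$$-\theta_1^*=a\ell\beta\ge\frac{\tau R\sqrt{\min\{k,d_0\}}}{20},\qquad-\theta^*_1=\frac{\beta\|\theta^*\|_1}{1+\beta}\ge\frac{\tau\|\theta^*\|_1}{11}.$$

Let $u=u(\mathbf X)$ be the first row of $M(\mathbf X)$ scaled to unit length, or a fixed unit vector if that row is zero. If $\langle u,\mathbf y\rangle\ge0$, then $\widehat\theta_1\ge0$, and the error is at least $|\theta_1^*|$. It therefore suffices to show that the probability $\pi$ of this event, averaged over $S$, is at least $1/3$.

*Step 2: change of measure.* Let $\mathbb E_0$ denote expectation when all columns are independent $N(0,I_{2n})$. Given $S$, the design has density $\prod_{j\in S}f(\mathbf X_j)$ with respect to this law, where
$$f(x)=\exp\big(\beta\langle\mathbf X_1,x\rangle-\beta^2\|\mathbf X_1\|_2^2/2\big).$$
Moreover, $\mathbf X\theta^*=a\sum_{j\in S}(\mathbf X_j-\beta\mathbf X_1)$. Let $h(x)=\Pr(ax+\sigma\zeta\ge0)$ with $\zeta\sim N(0,1)$, and define the finite random measures
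$$\mu_i=\frac1N\sum_{j\in J_i}f(\mathbf X_j)\,\delta_{\langle u,\,\mathbf X_j-\beta\mathbf X_1\rangle}.$$
Averaging over $S$ gives
$$\pi=\mathbb E_0\int h(x_1+\dots+x_\ell)\,\mu_1(dx_1)\cdots\mu_\ell(dx_\ell).\tag{11}$$

*Step 3: each $\mu_i$ is nearly Gaussian, whatever $u$ is.* Let $Q=N(\beta\mathbf X_1,I_{2n})$, and put
$$\varepsilon_i=\sup_{G}\Big|\frac1N\sum_{j\in J_i}f(\mathbf X_j)\mathbf 1_G(\mathbf X_j)-Q(G)\Big|,$$
where $G$ ranges over the closed half-spaces of $\mathbb R^{2n}$. Under $\mathbb E_0$ and given $\mathbf X_1$, the summands are i.i.d. with mean $Q(G)$.

We use the following maximal inequality. If $G$ ranges over a class of VC dimension $V$, the expected supremum of the deviation of an $N$-sample mean of $f\mathbf 1_G$ from its expectation is at most $c_0\sqrt{V\,\mathbb Ef^2/N}$, with $c_0$ absolute. This is Theorem 2.14.1 of van der Vaart & Wellner (1996) with envelope $f$, where the covering numbers come from their Theorem 2.6.4 applied to measures reweighted by $f^2$.

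Here $V=2n+1$ and $\mathbb E_0[f(\mathbf X_j)^2\mid\mathbf X_1]=e^{\beta^2\|\mathbf X_1\|_2^2}$. Also
$$\mathbb E_0\,e^{\beta^2\|\mathbf X_1\|_2^2/2}=(1-\beta^2)^{-n}\le e^{2n\beta^2}=(ep)^{1/50}.$$
Since $\ell\le\sqrt n$ and $n\le p^{1/3}$, there is an absolute constant $c_1$ such that
$$\sum_i\mathbb E_0\varepsilon_i\le c_1\ell^{3/2}n^{1/2}p^{-12/25}\le c_1p^{5/12-12/25}\le\frac16\tag{12}$$
for $p\ge p_0$.

*Step 4: comparison.* Let $\bar\Phi$ be the standard normal tail function. The half-space $G=\{z:\langle u,z-\beta\mathbf X_1\rangle\ge x\}$ has $Q(G)=\bar\Phi(x)$. Hence
$$\mu_i([x,\infty))\ge(\bar\Phi(x)-\varepsilon_i)_+\quad\text{for all }x.$$
The right side is the tail function of the measure $\mu_i'$ obtained from $N(0,1)$ by deleting its uppermost mass $\min\{\varepsilon_i,1\}$.

The integrand in (11) is nonnegative and nondecreasing in each variable. Replacing the $\mu_i$ by the $\mu_i'$ one at a time therefore cannot increase the integral. The product of the $\mu_i'$ is the standard Gaussian measure on $\mathbb R^\ell$ with mass at most $\sum_i\varepsilon_i$ removed. Under the full Gaussian measure the integral is $1/2$ by symmetry, and $h\le1$. By (12),
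$$\pi\ge\frac12-\sum_i\mathbb E_0\varepsilon_i\ge\frac13.\qquad∎$$

## E. Proofs of Theorem 4 and Corollaries 2–4

Let $\Delta_t=\widehat\theta^{(t)}-\theta^*$, which is $2k$-sparse. The argument $z$ of $\mathcal H_k$ in (5) satisfies
$$z-\theta^*=-(B\Sigma-I)\Delta_{t-1}-F\Delta_{t-1}+\xi.\tag{13}$$
We work on the event of Lemma 2.

**Proof of Theorem 4.** Since $C_1\ge1$ and $\alpha\le1$, the condition $\gamma\le1/2$ implies $2k\le s$. Also
$$\psi^2\le2k\tau^2\le\frac{k}{162\,s},$$
so $\psi\le1/4$ and $\psi\le(k/s)^\alpha$. By Lemma 2(a), $\sqrt s\,\|E\|_{1\to2}\le18\Lambda\tau\sqrt{sd}\le\Lambda$. Thus Theorem 3 applies at sparsity $2k$.

Lemma 3, (13) and Lemma 2(c) give
$$\|\Delta_t\|_2\le2\Big[\frac{41\Lambda}\kappa\Big(\frac{2k}s\Big)^\alpha+C\psi\Big]\|\Delta_{t-1}\|_2+2C\sigma\psi.$$
With $C_1=164\Lambda/\kappa+2C$, the coefficient of $\|\Delta_{t-1}\|_2$ is at most $\gamma$. Summing the geometric series yields $\|\Delta_t\|_2\le\gamma^t\|\theta^*\|_2+4C\sigma\psi$. ∎

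**Proof of Corollaries 2 and 4.** We first check the hypotheses of Theorem 4.

For $m=1$, condition (C-$\ell_q$) bounds the $\ell_q$ norm of each column of $\Sigma$ by $\Lambda$. Since $\min\{1,x^2\}\le x^q$, we get $d\le1+(9\tau)^{-q}$. In Corollary 2 this gives $324\,s\,d\,\tau^2\le360\,s\,\tau^{2-q}\le1$. In Corollary 4, (2) gives (C-$\ell_q$) with $q=1$, and $324\,s\,d\,\tau^2\le324\,s\tau\le1$.

In both cases, $\gamma\le C_1n^{-\alpha\delta}\le n^{-\alpha\delta/2}\le1/2$ for $n\ge n_0$. By the choice of $t$,
$$\gamma^t\|\theta^*\|_2\le n^{-b-1/2}\,\sigma n^b\le\sigma\psi.$$
Theorem 4 now gives the $\ell_2$ bounds. The $\ell_1$ bound follows from $\|\Delta_t\|_1\le\sqrt{2k}\,\|\Delta_t\|_2$. ∎

**Proof of Corollary 3.** Since $\widehat\theta^{(1)}=\mathcal H_k(\bar\theta)$, Lemma 3 and Corollary 1 give $\|\Delta_1\|_\infty\le2\lambda_0$. For $t\ge2$, Lemma 3, (13), (10) and Lemma 2(b) give
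$$\|\Delta_t\|_\infty\le C\tau\|\Delta_{t-1}\|_1+C\sigma\tau\le C_2k\tau\|\Delta_{t-1}\|_\infty+C\sigma\tau.$$
Since $C_2k\tau\le1/2$, iterating this inequality proves the claim. ∎
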